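# Efficient symmetrization of sums with summable cumulants, and FDR control with any norm in change-point detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror and synthetic-data filters control the false discovery rate (FDR) when their null statistics are symmetric. In high dimension this symmetry is usually derived from a central limit theorem, which restricts the choice of statistic. This paper produces it directly. Deterministic weights are constructed for which a sum of $m$ i.i.d. centered vectors, after a vanishing Gaussian perturbation, is asymptotically symmetric in total variation and has asymptotically the covariance of the ordinary sum. The noise may be skewed or discrete. It is assumed to be a linear contraction of a light-tailed $p$-dimensional vector with summable cumulants, where $\log p=o(m^{1/3})$. This range is sharp among weights that do not depend on the data, even for i.i.d. coordinates.

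For independent observations with such noise, the weights give a filter for mean changes that controls the FDR with any norm, up to an exponentially small term. A bounded number of unknown changes in the noise law per window is allowed, at the price of an explicit factor. For fixed windows and changes at block boundaries, the filter matches a full-sample oracle filter under Gaussian noise, up to a vanishing change of covariance. It also does so asymptotically for $\ell_q$ statistics of independent, standardized non-Gaussian coordinates under local alternatives.

## Introduction

Change-point detectors tend to report too many changes, and a natural remedy is to filter their output under FDR control. The knockoff filter [1] and its data-splitting relatives [2–4] do so with statistics whose signs are fair coins under the null. Sun, Bi and Liu [5] identified two weaknesses of data splitting: the symmetry is only approximate, and half of the sample is spent on selection. Their synthetic data (SD) filter compares the $\ell_q$ norm of a CUSUM statistic with one multiplier-bootstrap copy. In high dimension their guarantee is limited to $q=\infty$, a restriction they attribute to the available central limit theorems. They also ask how far the framework extends to other uses of data splitting.

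When a null window is exchangeable, permutations give exact inference [6,7]; see [8] for another finite-sample FDR procedure. Exchangeability fails if the variance or shape of the noise changes while the mean does not, and it gives no test in one-sample problems. Calibration then usually rests on Gaussian or bootstrap approximation. This allows exponentially large dimension for maxima [9–11], but only a small power of the sample size for general convex sets [12,13]. For a fixed $\ell_q$ norm, the Gaussian approximation bounds of [14] grow polynomially with the rank of the covariance. Quadratic statistics and U-statistics of integer order have their own theories [15–17].

This paper asks whether one construction can be valid for every statistic, in exponentially large dimension, without giving up sample size. Under a cumulant condition on the dependence between coordinates, it can. A mirror filter needs symmetry and has no need of normality. Asymmetry is carried by odd cumulants, and the $r$th cumulant tensor of $\sum_iw_i\zeta_i$ is proportional to $\sum_iw_i^r$. Altering a vanishing fraction of the weights cancels the first $o(m^{1/3})$ odd power sums beyond the first, at vanishing cost in variance (Lemma 3.1). A band-limited smoothing argument turns this cancellation into a total variation bound (Theorem 3.1). Theorem 3.2 shows that the exponent $1/3$ is sharp for data-independent weights. Theorems 3.3 and 3.4 apply the result to the SD filter.

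Unequal weights have been used for related purposes. Nasari [18] reduces the skewness of a pivot with random weights. Klartag and Sodin [19] choose coefficients that improve the Berry–Esseen rate to $1/m$. Vanishing odd power sums also occur in composition methods for differential equations [20], and one step below is Markov's solution of the bounded moment problem [21]. To my knowledge, efficient symmetrization in total variation in exponential dimension, and its threshold, are new.

## The symmetrized synthetic data framework

Let $s_i=\mu_i+\zeta_i\in\mathbb R^d$, $i=1,\dots,2n$, be independent, with $E\zeta_i=0$. These may be observations, or scores at a fixed reference parameter. Following [22], split them into $s_i^O=s_{2i-1}$ and $s_i^E=s_{2i}$. Any algorithm is applied to the odd half. It returns candidates $k=1,\dots,K$ with disjoint intervals $G_k\subset\{1,\dots,n\}$, called windows. The midpoint cells of [4,5] are one choice.

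**Definition 2.1 (False discovery).** Candidate $k$ is false, written $k\in\mathcal I_0$, if all $s_i^O$ and $s_i^E$ with $i\in G_k$ have the same mean.

The noise law may change inside a false window. For a selected set $\mathcal T$, put $\mathrm{FDP}=|\mathcal T\cap\mathcal I_0|/(|\mathcal T|\vee1)$.

### Generating the synthetic data

Fix a block length $m$ and an odd integer $D\ge3$ such that
$$\eta:=D/m^{1/3}\le1/10 .$$
Let $w_1,\dots,w_m$ be the weights of Lemma 3.1 below, and let $\sigma\ge0$. Cut each window into consecutive blocks of length $m$, dropping any remainder.

**Definition 2.2.** If block $l$ consists of the indices $i_l+1,\dots,i_l+m$, set
$$o_l=\frac1{\sqrt m}\sum_{i=1}^m w_is^O_{i_l+i}+\sigma\xi_l',\qquad e_l=\frac1{\sqrt m}\sum_{i=1}^m w_is^E_{i_l+i}+\sigma\xi_l,$$
where the $\xi_l,\xi_l'$ are independent $N(0,I_d)$ vectors, independent of the data. The real and synthetic sequences of the window are
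$$y_l^+=(o_l+e_l)/\sqrt2,\qquad y_l^-=(o_l-e_l)/\sqrt2 .$$

Thus $y^+$ carries the signal of both halves. Equal weights would not suffice. Let $U,U'$ be independent normalized sums of $m$ vectors with i.i.d. centered sub-exponential coordinates of third moment $\gamma\ne0$. Then $\|U+U'\|_6^6-\|U-U'\|_6^6$ has mean $40\gamma^2d/m$ and standard deviation $O(\sqrt d)$. It is positive with probability tending to one when $d\gg m^2$.

### FDR control via the symmetrized filter

A *comparison rule* is a measurable function $\Omega(y^+,y^-)$ with two properties. It changes sign when its arguments are exchanged, and it is unaffected when a constant vector is added to every term of either argument. It may depend on the window and on the odd half.

For a sequence of $B$ blocks, let $C_t(y)=\sqrt{t(B-t)/B}\,(\bar y_{\le t}-\bar y_{>t})$, $1\le t<B$. For any norm,
$$\Omega=\max_t\|C_t(y^+)\|-\max_t\|C_t(y^-)\|$$
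is a comparison rule. As in [5], it may be multiplied by side information from the odd half. Another example is the *paired $\ell_q$ rule*
$$\Omega=\Delta_{\hat t},\qquad \Delta_t=\|C_t(y^+)\|_q^q-\|C_t(y^-)\|_q^q, \tag{1}$$
where $\hat t$ is the first maximizer of $|\Delta_t|$.

Fix an integer $J\ge0$ and an offset $\nu\ge1$. Let $W_k^F$ be the value of the rule in window $k$ after a set $F$ of blocks is deleted, with $W_k^F=0$ if fewer than two blocks remain. Put $W_k=\min_{|F|\le J}W_k^F$. The filter selects $\mathcal T=\{k:W_k\ge\tau\}$, where
$$\tau=\min\Big\{t\in\{|W_1|,\dots,|W_K|\}\setminus\{0\}:\ \frac{\nu+\#\{k:W_k\le-t\}}{\#\{k:W_k\ge t\}\vee1}\le\alpha\Big\} \tag{2}$$
and $\min\emptyset=\infty$. For $J=0$ and $\nu=1$ this is the knockoff+ threshold [1].

## Theoretical results

### Symmetry in total variation

Two alternative conditions on a centered noise vector $\zeta$ are considered. Neither the matrix $A$ nor the law of $Z$ is known to the procedure.

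**Condition 3.1 (Summable cumulants).** $\zeta=AZ$, where $A$ is a nonrandom $d\times p$ matrix with operator norm at most 1. The vector $Z$ is centered, has a finite moment generating function near zero, and satisfies, for some $b>0$,
$$\sum_{j_1,\dots,j_r=1}^p|\mathrm{cum}(Z_{j_1},\dots,Z_{j_r})|\le p\,r!\,b^r\qquad(r\ge2).$$

**Condition 3.2 (Smooth independent components).** $\zeta=AZ$, where $A$ is any nonrandom $d\times p$ matrix. The $Z_j$ are independent and centered, satisfy $Ee^{|Z_j|}\le2$, and have densities bounded by $B_0$.

Condition 3.1 is of Brillinger's type [23] and allows lattice distributions. It holds with $b=2b_0$ for independent coordinates with $Ee^{|Z_j|/b_0}\le2$. Indeed, $|Ee^{zZ_j}-1|\le1/4$ for complex $|z|\le1/(2b_0)$, and Cauchy's estimate applies to the logarithm. By the spanning-tree bound in [24, Chapter 9], it also holds with $b=2eb_0(\delta+1)$ when $|Z_j|\le b_0$ and the coordinates have a dependency graph of maximal degree $\delta$. Condition 3.2 allows arbitrarily strong common factors.

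**Lemma 3.1 (Symmetrizing weights).** *Let $D\ge3$ be odd and $\eta=D/m^{1/3}\le1/10$. There are real numbers $w_1,\dots,w_m$ such that*
$$\sum_iw_i=m,\qquad \sum_iw_i^r=0\quad(r=3,5,\dots,D),$$
$$\sum_iw_i^2\le(1+4\eta)m,\qquad \max_i|w_i|\le2m^{1/3}.$$
*All but at most $2D^3$ of them equal a common value in $[1/2,2]$.*

For i.i.d. copies $\zeta_1,\dots,\zeta_m$ of $\zeta$ and an independent $\xi\sim N(0,I_d)$, write
$$U=\frac1{\sqrt m}\sum_{i=1}^mw_i\zeta_i+\sigma\xi,\qquad \mathrm{asym}(U)=\sup_{\mathcal B\text{ Borel}}|P(U\in\mathcal B)-P(-U\in\mathcal B)|. \tag{3}$$

**Theorem 3.1 (Efficient symmetrization).** *Use the weights of Lemma 3.1.*

*(a) Under Condition 3.1, if $\sigma\ge12b\sqrt\eta$, then*
$$\mathrm{asym}(U)\le mp\,e^{-D}.$$

*(b) Under Condition 3.2, there are $c,C>0$ depending only on $B_0$ such that, if $\eta\le c$, then $\mathrm{asym}(U)\le Cm^2p\,e^{-D/2}$ for every $\sigma\ge0$.*

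*In both cases, with $\Sigma=\mathrm{Cov}(\zeta)$,*
$$\mathrm{Cov}(U)-\Sigma=\mathrm{Cov}\Big(U-\frac1{\sqrt m}\sum_i\zeta_i\Big)\preceq4\eta\Sigma+\sigma^2I_d. \tag{4}$$

Suppose that $b$ is bounded and $\log p=o(m^{1/3})$. Choose $6\log(mp)\le D=o(m^{1/3})$ and $\sigma=\eta^{1/4}$, which does not require knowledge of $b$. Then the asymmetry and both coefficients in (4) tend to zero. In case (b) one may take $\sigma=0$, so that no randomization is used.

The next result is a converse for all weights that do not depend on the data.

**Theorem 3.2 (Sharpness).** *There are absolute constants $c,C>0$ with the following property. For each $m\ge2$ and $d\ge m^8$ there is a law on $\mathbb R^d$ with i.i.d. coordinates of variance in $[1,2]$, satisfying Conditions 3.1 and 3.2 with $p=d$, $b=8$ and $B_0=2$, for which the following holds. Form $U$ as in (3), using any $(w,\sigma)$ that is independent of the $\zeta_i$ and $\xi$ and satisfies, almost surely, $\sum_iw_i=m$ and*
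$$v:=\frac1m\sum_iw_i^2+\sigma^2\le1+c\bigg(\sqrt{\frac{\log^3d}{m}}+\frac{\log^3d}{m}\bigg).$$
*Then $\mathrm{asym}(U)\ge1-Cd^{-1/5}$. If $(w,\sigma)$ is nonrandom and $U'$ is an independent copy of $U$, there is also a norm for which*
$$P(\|U+U'\|>\|U-U'\|)\ge1-Cd^{-1/5}.$$

Together, the two theorems identify the threshold. Over the noise class with $p=d$ and $b=8$, data-independent weights can achieve both $v\to1$ and uniformly vanishing asymmetry **if and only if $\log d=o(m^{1/3})$**. This is also the order at which Gaussian approximation of the maximum alone can break down [10].

A total variation bound transfers any guarantee for symmetric block noise that is expressed through a bounded loss. One example outside change-point analysis is a confidence ball in an arbitrary norm. It uses the sign groups of Hartigan [25]; see also [26].

**Corollary 3.1.** *Take $Bm$ i.i.d. observations with mean $\mu$, where $B$ is a power of 2, and assume the conditions of Theorem 3.1(a). Form weighted block sums $e_1,\dots,e_B$ as in Definition 2.2. Let $H$ be the Sylvester–Hadamard matrix whose row 0 consists of ones, and put $S_a=B^{-1}\sum_lH_{al}e_l$. For any norm, let $R_{(j)}$ be the $j$th smallest of $\|S_1\|,\dots,\|S_{B-1}\|$. Then, for $1\le j<B$,*
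$$\big|P(\|S_0-\sqrt m\,\mu\|\le R_{(j)})-j/B\big|\le Bmp\,e^{-D}.$$

### Theory for FDR control

Call a block *mixed* if its $m$ even-half noise vectors are not identically distributed. A window in which the noise law changes at most $J$ times has at most $J$ mixed blocks, wherever the changes lie.

**Theorem 3.3 (FDR control for every comparison rule).** *Suppose that all even-half noise vectors satisfy the assumptions of Theorem 3.1(a), or all satisfy those of Theorem 3.1(b), with common $p$ and common constants. Let $\varepsilon$ be the corresponding bound on the asymmetry. Condition on the odd half.*

*(a) If no false window has a mixed block, the filter with $J=0$ and $\nu=1$ satisfies*
$$E[\mathrm{FDP}\mid s^O]\le\alpha+n\varepsilon/m.$$

*(b) If every false window has at most $J$ mixed blocks, the filter with parameters $J$ and $\nu$ satisfies*
$$E[\mathrm{FDP}\mid s^O]\le\alpha(1+2/\nu)+n\varepsilon/m .$$

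Under Condition 3.1 the remainder is $npe^{-D}$. It can be made to vanish together with $\eta$ whenever $\log(np)=o(m^{1/3})$. Nothing is assumed about the accuracy of the candidates, the number of true changes or their size. The norm may be chosen from the odd half. The factor in (b) is removed by running the filter at level $\alpha/(1+2/\nu)$.

### Power analysis

The benchmark is an *oracle filter* with the same rule, $J$, $\nu$ and $\alpha$. It receives the full-sample Gaussian block sums and an exact, independent copy of their noise:
$$y_l^+\sim N(\sqrt{2m}\,\mu_{(l)},\Sigma_l),\qquad y_l^-\sim N(0,\Sigma_l),\qquad\text{all independent}. \tag{5}$$
Here $\mu_{(l)}$ and $\Sigma_l$ are the mean and noise covariance on block $l$. Let $\psi_q(x)=x^2$ for $|x|\le1$ and $\psi_q(x)=|x|^q$ otherwise.

**Theorem 3.4 (Comparison with the oracle).** *Suppose that the windows and rules are nonrandom, and that the $2m$ observations of each block are identically distributed.*

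*(a) If the noise is Gaussian, then for every rule and every $d$, the selected set has exactly the law of the oracle's selected set with covariances $\Sigma_l'$ in place of $\Sigma_l$, where*
$$\Sigma_l\preceq\Sigma_l'\preceq(1+4\eta)\Sigma_l+\sigma^2I_d.$$

*(b) Fix $q\in[1,\infty)$, $J$, $\nu$, $\alpha$ and the numbers of windows and blocks, and use rule (1). Suppose that all noise coordinates are independent, have variance one and satisfy $Ee^{|\zeta_{ij}|/b_0}\le2$ for a fixed $b_0$. Let $d\to\infty$, $\eta\to0$, $mde^{-D}\to0$ and $\sigma=\eta^{1/4}$. Suppose that any two blocks $l,l'$ of a window satisfy*
$$\sum_{j=1}^d\psi_q\big(\sqrt m(\mu_{(l),j}-\mu_{(l'),j})\big)=O(\sqrt d). \tag{6}$$
*Then the total variation distance between the laws of the selected set and of the oracle's selected set tends to zero.*

Condition (6) describes the local scale, at which Gaussian $\ell_q$ tests are not yet consistent [27]. A constant-factor loss of sample size would be visible at this scale.

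## Conclusions

For light-tailed noise with summable cumulants, reweighting supplies the symmetry that mirror filters need, for all statistics at once and at vanishing cost in variance. With data-independent weights this is possible exactly when the logarithm of the dimension is $o(m^{1/3})$. In this setting the restriction of the high-dimensional SD filter to $q=\infty$ can be removed.

The noise conditions restrict the dependence between coordinates, so the results do not contain the $\ell_\infty$ theorem of [5]. The converse does not cover nonlinear procedures, and the power comparison concerns fixed windows. The construction requires $m\ge1000D^3$, and its behavior at moderate sample sizes has not been studied.

## Appendix: Proofs

Three facts about total variation are used repeatedly. It does not increase under a common random map, and it is subadditive over independent components. Also, if $\epsilon$ is an independent fair sign, then $\epsilon U$ is symmetric and its law is within $\mathrm{asym}(U)$ of that of $U$.

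### Proof of Lemma 3.1

Write $D=2s+1$ and $V=\mathrm{span}(x^3,x^5,\dots,x^D)$. Put $z_k=2k-1$ and $x_k=z_k/\eta$, and let $M=x_s\le m^{1/3}$. Set $m_0=m-2D^3$, and note that $D^3=m\eta^3$.

*Step 1: real multiplicities.* For $g\in V$, the function $g(x)/x^3$ is a polynomial of degree less than $s$ in $x^2$. Lagrange interpolation gives
$$g(1)=\sum_{k=1}^sc_kg(x_k),\qquad c_k=x_k^{-3}\prod_{j\le s,\ j\ne k}\frac{x_j^2-1}{x_j^2-x_k^2}.$$
Letting $z\to z_k$ in $\cos(\pi z/2)=\prod_{j\ge1}(1-z^2/z_j^2)$ shows that
$$\prod_{j\ge1,\ j\ne k}|1-z_k^2/z_j^2|=\pi z_k/4.$$
The factors with $j>s$ are less than one. Hence $|c_k|\le4\eta^3/(\pi z_k^4)$. Since $\sum z_k^{-4}=\pi^4/96$ and $\sum z_k^{-2}=\pi^2/8$,
$$\sum_k|c_k|\le1.3\eta^3,\qquad\sum_k|c_k|x_k^2\le\pi\eta/2. \tag{7}$$

*Step 2: integer multiplicities.* On $(0,M]$ define $h(x)=m_0\sum_kc_k1\{x\le x_k\}$. Then $\int_0^Mhg'=m_0g(1)$ for $g\in V$. The integer part of $h$ is $\sum_kN_k1\{x\le x_k\}$, with integers satisfying $|N_k|\le m_0|c_k|+1$. Let $u_0$ be the fractional part of $h$.

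The set of vectors $(\int_0^Mu(x)x^{2j}dx)_{j=0}^s$, over measurable $0\le u\le1$, is convex, and it is compact by weak-* compactness. Among its points whose last $s$ coordinates agree with those of $u_0$, take the one with the largest zeroth coordinate. Let $u_*$ attain it.

This is a boundary point. A supporting hyperplane gives a nonzero even polynomial $Q$ of degree at most $2s$ such that $u_*$ maximizes $\int uQ$. Therefore $u_*=1\{Q>0\}$ almost everywhere. As $Q$ has at most $s$ positive zeros and $g(0)=0$,
$$\int_0^Mu_0g'=\int_0^Mu_*g'=\sum_j\pm g(t_j)\qquad(g\in V),$$
with at most $s+1$ points $t_j\in(0,M]$. The points and signs do not depend on $g$.

Form a list of $|N_k|$ copies of $-\mathrm{sgn}(N_k)x_k$ for each $k$, together with the numbers $\mp t_j$. Since every $g\in V$ is odd, its entries $r_j$ satisfy
$$m_0g(1)+\sum_jg(r_j)=0\qquad(g\in V).$$
By (7) the list has at most $1.3D^3+D\le2D^3$ entries. Pad it with zeros to length $2D^3$. Again by (7), and then by Cauchy–Schwarz,
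$$\sum_jr_j^2\le\pi\eta m/2+DM^2\le2.6\eta m,\qquad\sum_j|r_j|\le2.3\eta^2m .$$

*Step 3: normalization.* Adjoin $m_0$ ones to the list. The sum of the resulting $m$ numbers differs from $m$ by at most $(2\eta^3+2.3\eta^2)m\le\eta m/4$. Rescale them to have sum $m$. The power sums of orders $3,5,\dots,D$ remain zero. The sum of squares is at most $m(1+2.6\eta)/(1-\eta/4)^2\le m(1+4\eta)$. The scale factor lies in $[1/2,2]$, which gives the other claims. ∎

### Proof of Theorem 3.1

Formula (4) follows from $\sum(w_i-1)^2=\sum w_i^2-m\le4\eta m$. Put $a_i=w_i/\sqrt m$, so that $|a_i|\le2m^{-1/6}$.

**(a)** We may assume $mpe^{-D}\le1$. Since $AA^\top\preceq I_d$, the vector $\xi$ has the law of $A\xi_1+\xi_2$, with independent $\xi_1\sim N(0,I_p)$ and $\xi_2\sim N(0,I_d-AA^\top)$. As $\xi_2$ is symmetric, it suffices to treat $A=I_p$. Set $R=2\sqrt D/\sigma$. Then
$$bR|a_i|\le4b\sqrt\eta/\sigma\le1/3. \tag{8}$$

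*Step 1: band-limited smoothing.* Let $g$ be the square root of the $N(0,\sigma^2)$ density. Let $g_R$ be its orthogonal projection in $L^2$ onto the functions with spectrum in $[-R/2,R/2]$, and put $u=g_R/\|g_R\|_2$. Then $\chi=u^2$ is an even probability density with spectrum in $[-R,R]$.

Since $|\hat g(t)|^2$ is proportional to $e^{-2\sigma^2t^2}$,
$$1-\|g_R\|_2^2=P(|N(0,1)|>\sigma R)\le e^{-2D}.$$
Consequently
$$\|\chi-g^2\|_1\le\|u-g\|_2\|u+g\|_2=2(1-\|g_R\|_2^2)^{1/2}\le2e^{-D}.$$
Replace the $p$ coordinates of $\sigma\xi$ by independent draws from $\chi$. This changes the law of $U$ by at most $pe^{-D}$. If $f$ is the new density, then
$$\mathrm{asym}(U)\le2pe^{-D}+\tfrac12\|f-f(-\cdot)\|_1. \tag{9}$$

*Step 2: a multiplier bound.* The characteristic function $\hat f$ is supported in $[-R,R]^p$. Bernstein's inequality [28] states that $\|\partial_jh\|_1\le R\|h\|_1$ for every $h\in L^1$ with spectrum in this cube. Thus $\|\partial^\beta f\|_1\le R^{|\beta|}$ for each multi-index $\beta$.

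For a power series $Q(t)=\sum_\beta q_\beta t^\beta$, define the submultiplicative norm $\|Q\|_R=\sum_\beta|q_\beta|R^{|\beta|}$. If it is finite, then $Q\hat f$ is the Fourier transform of $\sum_\beta q_\beta(\mathrm i\partial)^\beta f$. This function has $L^1$ norm at most $\|Q\|_R$.

*Step 3: cancellation.* The cumulant series
$$\Lambda(t)=\sum_{r\ge2}\frac{\mathrm i^r}{r!}\sum_{j_1,\dots,j_r}\mathrm{cum}(Z_{j_1},\dots,Z_{j_r})\,t_{j_1}\cdots t_{j_r}$$
converges absolutely for $\|t\|_\infty<1/b$. The characteristic function of $Z$ is real analytic on $\mathbb R^p$ and equals $e^\Lambda$ near zero. It therefore equals $e^\Lambda$ on this whole open cube.

Let $\Psi$ be the odd part of $\sum_i\Lambda(a_it)$. By (8) and the evenness of $\chi$,
$$\hat f(-t)=e^{-2\Psi(t)}\hat f(t)\qquad(t\in[-R,R]^p).$$
The term of degree $r$ in $\Psi$ carries the factor $\sum_ia_i^r$, which vanishes for odd $3\le r\le D$. Condition 3.1 and (8) give
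$$\|\Psi\|_R\le mp\sum_{r\ge D+2}3^{-r}=mp\,3^{-D}/6. \tag{10}$$
Step 2, applied to $Q=e^{-2\Psi}-1$, yields
$$\|f(-\cdot)-f\|_1\le e^{2\|\Psi\|_R}-1\le mpe^{-D}.$$
Insert this in (9) and use $m\ge4$.

**(b)** By the facts on total variation, it suffices to treat $p=d=1$, $A=1$ and $\sigma=0$. Constants below depend only on $B_0$. Let $f$ be the density of $U$, and let $\varphi$ be the characteristic function of $Z$.

Condition 3.1 holds with $b=2$. With $R=m^{1/6}/12$ we have $bR|a_i|\le1/3$, so (10) holds. Hence $|\hat f(t)-\hat f(-t)|\le me^{-D}$ for $|t|\le R$.

For larger frequencies, use $1-|\varphi(u)|=E\{1-\cos(uZ-\arg\varphi(u))\}$. We have $P(|Z|\le3)>0.9$. The set of $x\in[-3,3]$ for which $ux-\arg\varphi(u)$ is within $\delta\le1$ of $2\pi\mathbb Z$ has length at most $C\delta/(|u|\wedge1)$. Taking $\delta$ to be a small multiple of $|u|\wedge1$, and using the density bound, gives $|\varphi(u)|\le e^{-c(u^2\wedge1)}$.

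Also $\int|\varphi|^2\le2\pi B_0$, and more than $m/2$ weights share a value in $[1/2,2]$. Therefore, for small enough $\eta$,
$$\int_{|t|>R}|\hat f|^2\le C\sqrt m\,e^{-c'm^{1/3}}\le C\sqrt m\,e^{-2D}.$$
By Plancherel's identity, $N:=\|f-f(-\cdot)\|_2\le Cm^{3/2}e^{-D}$. Since $EU^2\le1.4$, the Cauchy–Schwarz and Chebyshev inequalities give $\|f-f(-\cdot)\|_1\le\sqrt{2x}\,N+3/x^2$ for all $x>0$. If $N>0$, the choice $x=N^{-2/5}$ bounds this by $5N^{4/5}\le Cm^2e^{-D/2}$. ∎

### Proof of Theorem 3.2

Put $L=(\log d)/16$, $\lambda=e^{-L}$ and $\rho=L^3/m$. By enlarging $C$ we may assume $L\ge5$, so that $\lambda L^3\le1$. Choose $c$ so that the hypothesis implies $v\le1+(\sqrt\rho+\rho)/24$.

Give each coordinate the law of $X=N_0+L(N_1-\lambda)$, where $N_0$ is standard normal and $N_1$ is an independent Poisson$(\lambda)$ variable. Its variance is $1+\lambda L^2$. Moreover $Ee^{\pm X}\le e^{3/2}$, so $Ee^{|X|/4}\le2$ by Jensen's inequality. The density of $X/4$ is at most 2. This verifies Condition 3.1 with $A=I$ and Condition 3.2 with $A=4I$.

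Let $\gamma=\min(\sqrt\rho,2)$ and $t=\gamma\sqrt m/L$. Conditionally on $(w,\sigma)$, the coordinates of $U$ are i.i.d., and
$$Ee^{\mathrm itU_j}=\exp\Big\{-\frac{t^2v}2-\lambda\sum_i(1-\cos\gamma w_i)-\mathrm i\theta\Big\},\qquad\theta=\lambda\sum_i(\gamma w_i-\sin\gamma w_i).$$
We claim that
$$m\gamma^3/16\le\theta/\lambda\le m\gamma^3/2,\qquad t^2v\le5L/4. \tag{11}$$

If $\rho>4$, then $\gamma=2$. In this case $m\le\theta/\lambda\le3m$ and $t^2v=4Lv/\rho\le5L/4$.

If $\rho\le4$, then $v-1\le\gamma/8$, so $t^2v=Lv\le5L/4$. Since $\sum(w_i-1)=0$, Taylor's formula gives
$$\Big|\sum_i\sin\gamma w_i-m\sin\gamma\Big|\le\gamma^2m(v-1)/2\le m\gamma^3/16 .$$
Together with $\gamma^3/8\le\gamma-\sin\gamma\le\gamma^3/6$, this proves (11).

Now $8/\sqrt m\le m\gamma^3\le2L^3$, so $\lambda/(2\sqrt m)\le\theta\le1$. The modulus of the characteristic function is at least $\exp\{-(1+\lambda L^2)t^2v/2\}\ge e^{-L}$. Thus
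$$h:=-E\sin(tU_j)\ge\frac{e^{-2L}}{4\sqrt m}\ge\frac{d^{-3/16}}4 .$$
By Hoeffding's inequality, $\sum_j\sin(tU_j)<0$ with probability at least $1-\exp(-d^{5/8}/32)$. Because $t$ is nonrandom, the bound also holds unconditionally. The statistic is odd in $U$, and the first assertion follows.

For the second, let $\Phi(x)=x^2+(1-\cos tx)/t^2$. This function is even and convex, and $x^2\le\Phi(x)\le3x^2/2$. We have
$$E\Phi(U_j+U_j')-E\Phi(U_j-U_j')=2h^2/t^2,\qquad\mathrm{Var}\,\Phi(U_j\pm U_j')\le Cv^2.$$
Let $a$ be the midpoint of the two expectations. Take the norm whose unit ball is $\{x:\sum_j\Phi(x_j)\le da\}$. By Chebyshev's inequality, $\|U+U'\|>1\ge\|U-U'\|$ outside an event of probability at most
$$Cv^2t^4/(dh^4)\le C'L^2d^{-1/4}\le C''d^{-1/5}.\qquad∎$$

### Proof of Corollary 3.1

Write $e_l=\sqrt m\mu+U_l$, and multiply the $U_l$ by independent fair signs. This changes probabilities by at most $Bmpe^{-D}$.

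The rows of $H$ form a group under entrywise multiplication, and all rows except row 0 sum to zero. Multiplying $(U_l)_l$ by a row now preserves its law. These operations permute $(S_0-\sqrt m\mu,S_1,\dots,S_{B-1})$ transitively. Since $\sigma>0$, these vectors have a joint density, and their norms are almost surely distinct. The rank of the first norm is therefore uniform on $\{1,\dots,B\}$. ∎

### Proof of Theorem 3.3

Condition on the odd half and on the $\xi_l'$. The windows, blocks and rules are then fixed, and different windows are independent. In a false window with mean $\mu$, write $e_l=\sqrt m\mu+U_l$. For every unmixed block of every false window, multiply $U_l$ by an independent fair sign. There are at most $n/m$ blocks, so the expected FDP changes by at most $n\varepsilon/m$. We work in this modified model.

For $k\in\mathcal I_0$, let $F_k$ be the set of mixed blocks and put $W_k^*=W_k^{F_k}$. If at least two blocks remain, shift invariance gives
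$$W_k^*=\Omega\big((o+U)/\sqrt2,\ (o-U)/\sqrt2\big),$$
where only unmixed blocks enter. Otherwise $W_k^*=0$. Replacing $U$ by $-U$ preserves its law and reverses the sign of $W_k^*$. So the $W_k^*$ are independent and symmetric, and they are independent of the statistics of the other windows.

**(a)** Here $W_k=W_k^*$ for $k\in\mathcal I_0$. Given all magnitudes and all non-null signs, the signs of the nonzero null statistics are independent and fair. Under this property the knockoff+ threshold has FDR at most $\alpha$ [1].

**(b)** We bound the FDP by a supremum over thresholds, a device used in [29]. For $t>0$ let $V^\pm(t)=\#\{k\in\mathcal I_0:\pm W_k^*\ge t\}$. Since $W_k\le W_k^*$, there are at most $V^+(\tau)$ false selections, and $V^-(\tau)\le\#\{k:W_k\le-\tau\}$. By (2),
$$\mathrm{FDP}\le\alpha\Gamma,\qquad\Gamma=\sup_{t>0}\frac{V^+(t)}{\nu+V^-(t)} .$$

Condition on the $|W_k^*|$ and reveal the nonzero signs in decreasing order of magnitude. Let $V^\pm$ denote the running counts. For $x>0$ and $u=x/(2+x)$, the process $(1+u)^{V^+}(1-u)^{V^-}$ is a nonnegative martingale starting at one. Furthermore,
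$$(1+x)\log(1+u)\ge x/2\ge-\log(1-u).$$
Whenever $V^+\ge(1+x)(\nu+V^-)$, the martingale is therefore at least $e^{\nu x/2}$. The maximal inequality gives $P(\Gamma\ge1+x)\le e^{-\nu x/2}$. Integration yields $E\Gamma\le1+2/\nu$. ∎

### Proof of Theorem 3.4

**(a)** The vectors $o_l$ and $e_l$ are independent $N(\sqrt m\mu_{(l)},\Sigma_l')$, with $\Sigma_l'$ bounded as in (4). Their normalized sum and difference have the law (5) with covariance $\Sigma_l'$.

**(b)** *Step 1: symmetric block noise.* Apply Theorem 3.1(a) to single coordinates; its condition on $\sigma$ holds eventually. At a total variation cost of $O(mde^{-D})$, multiply each coordinate of the noise of each $o_l$ and $e_l$ by its own fair sign.

Before this change, the characteristic function of such a coordinate tends to $e^{-t^2/2}$ by Lindeberg's theorem. Its modulus is at most $e^{-t^2/4}$ for $|t|\le cm^{1/6}$, by Taylor expansion of each factor. It is at most $e^{-\sigma^2t^2/2}$ everywhere, and $\sigma\ge m^{-1/12}$. By Fourier inversion, the densities converge uniformly to the standard normal density $\phi$. Moments of every fixed order are bounded, by Rosenthal's inequality. These statements hold uniformly over coordinates. They persist under symmetrization and under fixed unit-norm linear combinations of independent variables.

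Index by $a$ the finitely many triples $(k,F,t)$ used by the filter. Then
$$\Delta_a=\sum_{j=1}^d\big(|X_{aj}^++\theta_{aj}|^q-|X_{aj}^-|^q\big),$$
where $\theta_a$ is the mean of the oracle's CUSUM. The noise variables $X_{aj}^\pm$ are independent across $j$. For given $a$ and $j$ they have the same even density $f$. By the preceding paragraph,
$$\delta:=\max_{a,j}\Big\{\|f-\phi\|_\infty+\int(1+|y|^q)|f(y)-\phi(y)|\,dy\Big\}\to0 .$$
Each $\theta_a$ is a fixed linear combination of the differences in (6). Since $\psi_q$ is increasing in $|x|$ and $\psi_q(2x)\le C\psi_q(x)$, we have $\sum_j\psi_q(\theta_{aj})=O(\sqrt d)$.

*Step 2: means.* Put
$$K_x(y)=\tfrac12(|y+x|^q+|y-x|^q)-|y|^q\ge0,\qquad g(x)=\int K_x\phi .$$
The function $g$ is smooth, even and strictly convex, with $g(0)=0$, $g''(0)>0$ and $g(x)\sim|x|^q$ at infinity. Hence $g\asymp\psi_q$. Since $f$ is even, the $j$th summand of $\Delta_a$ has mean $\int K_{\theta_{aj}}f$.

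For $|y|\ge2$ we have $K_x(y)\le C\psi_q(x)|y|^q$. This follows from Taylor's formula when $|x|\le1$, and is immediate otherwise. Also $\int_{|y|\le2}K_x\le g(x)/\phi(2)$. It follows that $|\int K_xf-g(x)|\le C\delta g(x)$ for all $x$. Therefore
$$E\Delta_a=\sum_jg(\theta_{aj})+o(\sqrt d).$$
The leading term is the oracle's mean.

*Step 3: fluctuations.* The variance of $|X_{aj}^++x|^q-|X_{aj}^+|^q$ is at most $Cx^2$ for $|x|\le1$, and at most $C|x|^{2q-2}$ otherwise. Since $\max_j|\theta_{aj}|^q=O(\sqrt d)$, these variances at $x=\theta_{aj}$ sum to
$$O\big(d^{1/2+(q-2)_+/(2q)}\big)=o(d).$$
Thus $\Delta_a-E\Delta_a=\sum_j(|X_{aj}^+|^q-|X_{aj}^-|^q)+o_P(\sqrt d)$. The summands are centered and have bounded third moments. Their covariances across $a$ converge, uniformly in $j$, to those under (5).

Pass to any subsequence along which all $d^{-1/2}\sum_jg(\theta_{aj})$ converge. By Lyapunov's theorem, $(\Delta_a/\sqrt d)_a$ has a Gaussian limit. The same argument gives the same limit for the oracle.

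*Step 4: selection.* Distinct triples define contrasts that are not proportional. Hence $\Delta_a$ and $\Delta_a\pm\Delta_{a'}$, for $a\ne a'$, have positive limiting variances after scaling. In the limit there are almost surely no zeros and no ties in absolute value. The selected set depends only on the signs of the $\Delta_a$ and the ordering of their absolute values. Its law therefore has the same limit as that of the oracle's selected set. Both laws live on a fixed finite set, and every subsequence has a further subsequence of the above kind. ∎
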